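\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\vmean{v^{\rm mean}}
\def\vmax{v^{\rm max}}

\title{Distributed Bargaining in Dynamic Coalitional TU Games:
A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the bargaining protocol of Bauso and Nedi\'c for a random sequence
of transferable utility (TU) games with a constant grand coalition value. Each
player averages the proposals of his neighbors and projects the result on his
own constraints. The weights are doubly stochastic with positive diagonal, the
positive weights are bounded away from zero, and their graphs are jointly
strongly connected over periods of a fixed length. Bauso and Nedi\'c proved that
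the proposals converge with probability~1 to a common point in the core of the
robust game, if that core is nonempty and the robust game almost surely occurs
infinitely often. They proved the same for the average game, if the time
averages of the games converge almost surely and some point of the limiting core
satisfies all coalition inequalities strictly. We derive both theorems from one
inequality, obtained by expanding a square, which compares a player's new
proposal with the old proposals of his neighbors. The proof uses no matrix
products, error bounds for polyhedra, martingales or fixed point theorems. It
also shows that the robust game need only be an accumulation point of the
sequence of games. A short additional argument extends both theorems to
row-stochastic weights.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In a coalitional game with transferable utility (TU), a model that goes back to
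von Neumann and Morgenstern~\cite{VM}, every coalition of players has a value.
The core consists of the divisions of the grand coalition value that give each
coalition at least its own value. Bauso and Nedi\'c~\cite{BN} asked how players
can agree on such a division when the values fluctuate at random and each player
sees only a changing set of neighbors. In their protocol, a player averages the
proposals he sees and moves to the nearest allocation that is acceptable to all
of his coalitions.

The main theorem of~\cite{BN} (Theorem~1 there) concerns the \emph{robust game},
in which each coalition value is replaced by an upper bound. Suppose that the
grand coalition value is constant, that the robust game has a nonempty core, and
that it almost surely occurs infinitely often. Then, under standard conditions
on the weights and on connectivity, the proposals converge with probability~1 to
a common point of that core. A companion result (Theorem~3 there) concerns the
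\emph{average game}, the limit of the time averages, when its core contains a
point satisfying all coalition inequalities strictly.

In this paper we give a short and self-contained proof of both results. The idea
is to treat averaging and projection as a single step. In that step, the sum of
the squared distances to a core point drops by at least
\[
\sum_{i,j}a_{ij}(t)\,\|x^i(t+1)-x^j(t)\|^2,
\]
where $x^i(t)$ is the proposal of player $i$ and $a_{ij}(t)$ is the weight he
gives to player~$j$. The diagonal terms show that the players slow down, and the
other terms show that neighbors come close to each other. Agreement follows by
the triangle inequality, and one convergent subsequence identifies the limit.

The proof in~\cite{BN} follows the analysis of Nedi\'c, Ozdaglar and
Parrilo~\cite{NOP10} for fixed constraint sets. It regards the projection as an
error in a linear iteration, shows that the errors vanish, and propagates them
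through products of the weight matrices by means of a geometric mixing estimate
from~\cite{NOOT08}. The limit is then located with Hoffman's
bound~\cite{Hoffman}. For the average game, it further invokes a supermartingale
theorem and the Lipschitz dependence of a polyhedron on its right-hand side.
None of these steps is needed here.

Later treatments proceed through general convergence theorems. Fullmer and
Morse~\cite{FM} handle fixed constraints by the theorem of Elsner, Koltracht and
Neumann~\cite{EKN} on finite families of paracontractions. Raja and
Grammatico~\cite{RG} bring paracontractions to robust games. They assume
finitely many weight matrices and finitely many characteristic functions, while
neither restriction is present in~\cite{BN} or here. Proskurnikov, Calafiore and
Cao~\cite{PC,PCC} treat fixed constraints by combining a consensus theorem for
averaging inequalities with the robustness of averaging to vanishing errors. Our
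argument does not call on any consensus theorem.

Closest in method is the work of Nedi\'c and Liu~\cite{NL}, who consider fixed
constraint sets and graphs that are rooted at every time. The idea of reading
agreement off the decrease of a quadratic function along paths of the graph is
found there and, without constraints, in~\cite{NOOT09}. In~\cite{NL} the
decrease due to averaging is expressed through differences between estimates
held at the \emph{same} time. Our inequality regroups that decrease and the
squared projection error into differences between \emph{consecutive} times. It
is an instance of the familiar three-point inequality for a constrained
minimizer (compare~\cite{CT}), and we claim no novelty for the inequality
itself. Our contribution is to observe that in this form it controls both
motion and disagreement, so that changing constraints and disconnected
instantaneous graphs need no further tools. The final passage from a subsequence
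to the whole sequence is the classical Fej\'er argument~\cite[Chapter~5]{BC},
used also in~\cite{BN,NOP10}.

Section~\ref{sec:game} describes the model and proves the one lemma we need.
Sections~\ref{sec:robust} and~\ref{sec:average} deduce the theorems for the
robust game and the average game. Section~\ref{sec:further}, on which those
proofs do not depend, gives an example and removes the condition on the column
sums of the weights. Section~\ref{sec:conclusions} concludes.

\medskip\noindent
{\bf Notation}. The inner product of $x,y\in\mathbb{R}^n$ is $x'y$, the
Euclidean norm is $\|x\|$, and $P_X[x]$ is the point nearest to $x$ in a
nonempty closed convex set $X$. The players form the set $N=\{1,\ldots,n\}$.
Coalitions $S\subseteq N$ are always nonempty, $S\subset N$ means that $S\ne N$,
and $e_S\in\{0,1\}^n$ is the indicator vector of $S$. A game is identified with
the vector $\eta=(\eta_S)\in\mathbb{R}^m$ of its coalition values, where
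$m=2^n-1$. A nonnegative matrix is row-stochastic if each row sums to~1, and
doubly stochastic if each column does too.

\section{Dynamic Game and Its Robust Counterpart}\label{sec:game}
We first recall the model of~\cite{BN}, keeping the numbering of its
assumptions. We then prove a lemma that serves both the robust game and the
average game.

\subsection{Model and Bargaining Protocol}\label{sec:model}
For a game $\eta$, the \emph{bounding set} of player $i$ and the \emph{core} are
\begin{align*}
X_i(\eta)&=\{x\in\mathbb{R}^n\mid e_N'x=\eta_N,\
e_S'x\ge\eta_S\ \hbox{whenever } i\in S\subset N\},\\
C(\eta)&=X_1(\eta)\cap\cdots\cap X_n(\eta).
\end{align*}
Each bounding set is closed and convex. It is also nonempty, since it contains
$\eta_Ne_{\{i\}}+\lambda(ne_{\{i\}}-e_N)$ for large $\lambda$.

A \emph{dynamic TU game} is a sequence of random games $v(t)$, $t=0,1,\ldots$.
The first two assumptions introduce the \emph{robust game} $\vmax$.

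\begin{assumption}\label{as:bounded}
For a fixed $\vmax\in\mathbb{R}^m$, the relations $v_N(t)=\vmax_N$ and
$v_S(t)\le\vmax_S$ hold for every $t\ge0$ and every $S\subset N$.
\end{assumption}

\begin{assumption}\label{as:core}
$C(\vmax)\ne\emptyset$.
\end{assumption}

At time $t$, player $i$ proposes an allocation $x^i(t)\in\mathbb{R}^n$. The
initial proposals are arbitrary and may be random. The \emph{protocol driven by}
a sequence of games $\{\eta(t)\}$ is
\begin{equation}\label{eq:protocol}
x^i(t+1)=P_{X_i(\eta(t))}\Big[\sum_{j=1}^n a_{ij}(t)\,x^j(t)\Big],
\qquad i\in N,\ t\ge0.
\end{equation}
For the robust game one takes $\eta(t)=v(t)$. The weights form a matrix
$A(t)=[a_{ij}(t)]$, and the \emph{neighbor-graph} at time $t$ has the links
$\mathcal{E}(t)=\{(i,j)\mid a_{ij}(t)>0\}$.

\begin{assumption}\label{as:weights}
The matrices $A(t)$ are doubly stochastic, their diagonal entries are positive,
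and all their positive entries are at least a fixed $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:graph}
For some integer $Q\ge1$, the links that occur during each \emph{block} of times
$\{kQ,\ldots,(k+1)Q-1\}$, $k\ge0$, form a strongly connected graph on $N$.
\end{assumption}

The wording of~\cite{BN} allows an observed neighbor to receive weight zero.
Connectivity must nevertheless refer to links of positive weight, as it does in
the mixing estimate used there. Otherwise $A(t)=I$ would be admissible, and
players starting at different points of $C(\vmax)$ would never move.

\subsection{A Preliminary Result}\label{sec:preliminary}
The only property of projections that we use is that $p=P_X[w]$ satisfies
\begin{equation}\label{eq:angle}
(w-p)'(p-z)\ge0\qquad\hbox{for all }z\in X.
\end{equation}
Indeed, the function $\lambda\mapsto\|w-p+\lambda(p-z)\|^2$ attains its minimum
over $[0,1]$ at $0$, so its derivative there is nonnegative.

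The following lemma is deterministic. For $z\in\mathbb{R}^n$, put
\[
V_z(t)=\sum_{i=1}^n\|x^i(t)-z\|^2.
\]

\begin{lemma}\label{lem:main}
Consider protocol~\eqref{eq:protocol} under Assumptions~\ref{as:weights}
and~\ref{as:graph}, and suppose that $z\in C(\eta(t))$ for all $t\ge T$. Then:
\begin{itemize}
\item[(a)] $V_z(t)$ is nonincreasing for $t\ge T$. In particular, the proposals
are bounded.
\item[(b)] $\|x^i(t)-x^j(t)\|\to0$ as $t\to\infty$, for all $i,j\in N$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$ and $t\ge T$, and write $w=\sum_ja_{ij}(t)x^j(t)$ and $p=x^i(t+1)$.
Squaring $x^j(t)-z=(p-z)+(x^j(t)-p)$ and averaging over $j$ with the weights
$a_{ij}(t)$ produces the cross term $2(w-p)'(p-z)$, which is nonnegative
by~\eqref{eq:angle}. Hence
\begin{equation}\label{eq:player}
\sum_ja_{ij}(t)\|x^j(t)-z\|^2\ \ge\ \|x^i(t+1)-z\|^2
+\sum_ja_{ij}(t)\|x^i(t+1)-x^j(t)\|^2.
\end{equation}
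We add these inequalities over $i$. As the columns of $A(t)$ sum to 1, we get
\begin{equation}\label{eq:drop}
V_z(t)-V_z(t+1)\ \ge\ \sum_{i,j}a_{ij}(t)\,\|x^i(t+1)-x^j(t)\|^2,
\end{equation}
which proves (a).

Thus $V_z(t)$ has a limit $V_z(\infty)$, and
$\delta(t)=\sqrt{(V_z(t)-V_z(\infty))/\alpha}$ tends to $0$.
By~\eqref{eq:drop},
\[
\|x^i(s+1)-x^j(s)\|\le\delta(t)
\qquad\hbox{whenever }s\ge t\ge T\hbox{ and }(i,j)\in\mathcal{E}(s),
\]
and this always includes the case $j=i$. So, if $(i,j)\in\mathcal{E}(s)$ and
$t\le s<t+2Q$, the chain
\[
x^i(t),\ \ldots,\ x^i(s),\ x^i(s+1),\ x^j(s),\ \ldots,\ x^j(t)
\]
has at most $4Q$ steps, each of length at most $\delta(t)$. The times
$t\le s<t+2Q$ contain a block, so any two players are joined by a path of fewer
than $n$ such links. Therefore $\|x^i(t)-x^j(t)\|\le4nQ\,\delta(t)$ for all
$i,j\in N$, which proves~(b).
\end{proof}

\section{Convergence for the Robust Game}\label{sec:robust}
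We now prove the main theorem. It contains Theorem~1 of~\cite{BN}, where it is
assumed that $v(t)=\vmax$ infinitely often with probability~1.

\begin{theorem}\label{thm:robust}
Under Assumptions~\ref{as:bounded}--\ref{as:graph}, suppose that $\vmax$ is an
accumulation point of $\{v(t)\}$ with probability~1, that is,
$\liminf_{t\to\infty}\|v(t)-\vmax\|=0$. Then, in the protocol driven by
$\{v(t)\}$, the proposals $x^i(t)$, $i\in N$, converge with probability~1 to a
common random vector $\tilde x\in C(\vmax)$.
\end{theorem}

\begin{proof}
Fix a realization and times $t_k\to\infty$ with $v(t_k)\to\vmax$. By
Assumption~\ref{as:bounded}, $C(\vmax)\subseteq C(v(t))$ for all $t$, so
Lemma~\ref{lem:main} applies to every $z$ in the nonempty set $C(\vmax)$. By
part~(a) we may pass to a subsequence along which $x^1(t_k+1)$ has a limit
$\tilde x$, and by part~(b),
\begin{equation}\label{eq:sub}
x^i(t_k+1)\to\tilde x\qquad\hbox{for all }i\in N.
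\end{equation}
Since $x^i(t_k+1)\in X_i(v(t_k))$, letting $k\to\infty$ in the linear
constraints gives $\tilde x\in X_i(\vmax)$ for every $i$. Thus
$\tilde x\in C(\vmax)$, and we may take $z=\tilde x$ in part~(a). The sequence
$V_{\tilde x}(t)$ is nonincreasing and, by~\eqref{eq:sub}, has a subsequence
tending to $0$. Hence $V_{\tilde x}(t)\to0$. Finally, $\tilde x$ is a random
vector because it is the almost sure limit of $x^1(t)$.
\end{proof}

\section{Average Game}\label{sec:average}
The second protocol of~\cite{BN} is meant for games whose robust core may be
empty, so Assumptions~\ref{as:bounded} and~\ref{as:core} are now dropped. We
state the conditions that replace them and apply Lemma~\ref{lem:main} again.

\subsection{Protocol and Assumptions}
The players run protocol~\eqref{eq:protocol} driven by the time averages
\[
\bar v(t)=\frac{v(0)+\cdots+v(t)}{t+1}.
\]
Their limit $\vmean$ is the \emph{average game}.

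\begin{assumption}\label{as:ergodic}
For a fixed $\vmean\in\mathbb{R}^m$, with probability~1 we have
$\bar v(t)\to\vmean$ and $v_N(t)=\vmean_N$ for every $t$.
\end{assumption}

Call an allocation $z$ \emph{strict} if $e_N'z=\vmean_N$ and $e_S'z>\vmean_S$
for all $S\subset N$.

\begin{assumption}\label{as:strict}
A strict allocation $\hat z$ exists.
\end{assumption}

\subsection{Convergence for the Average Game}
The next statement is Theorem~3 of~\cite{BN}. The candidate limit need not lie
in the cores $C(\bar v(t))$, so we apply Lemma~\ref{lem:main} to strict
allocations near it.

\begin{theorem}\label{thm:average}
Under Assumptions~\ref{as:weights}--\ref{as:strict}, in the protocol driven by
$\{\bar v(t)\}$, the proposals $x^i(t)$, $i\in N$, converge with probability~1
to a common random vector $\tilde x\in C(\vmean)$.
\end{theorem}

\begin{proof}
Fix a realization as in Assumption~\ref{as:ergodic}. Every strict allocation
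lies in $C(\bar v(t))$ for all large $t$, so Lemma~\ref{lem:main} applies to it.
Using $\hat z$, we obtain times $t_k\to\infty$ and a point $\tilde x$
satisfying~\eqref{eq:sub}. Letting $k\to\infty$ in
$x^i(t_k+1)\in X_i(\bar v(t_k))$ gives $\tilde x\in C(\vmean)$.

For $0<\lambda\le1$, the allocation $z=\tilde x+\lambda(\hat z-\tilde x)$ is
strict. Hence $V_z(t)$ converges, and by~\eqref{eq:sub} its limit is
$n\|\tilde x-z\|^2$. As $\|x^i(t)-\tilde x\|\le\sqrt{V_z(t)}+\|z-\tilde x\|$, we
find
\[
\limsup_{t\to\infty}\|x^i(t)-\tilde x\|
\le(\sqrt n+1)\,\lambda\,\|\hat z-\tilde x\|\qquad\hbox{for all }i\in N.
\]
Letting $\lambda\to0$ gives $x^i(t)\to\tilde x$. As before, $\tilde x$ is a
random vector.
\end{proof}

\section{An Illustration and an Extension}\label{sec:further}
The theorems of~\cite{BN} are now proved. We add an example of what the weaker
hypothesis of Theorem~\ref{thm:robust} allows, and a second use of
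inequality~\eqref{eq:player}.

\subsection{A Three-Player Game}
Take the data of the first simulation scenario in~\cite{BN}. There are three
players, $v_{\{1\}}(t)$ is uniform on $[4,7]$, $v_{\{2\}}(t)$ is uniform on
$[0,3]$, $v_N(t)=10$, and the other values are zero. Let all draws be
independent. With the upper endpoints as the robust values, $C(\vmax)$ is the
single point $(7,3,0)'$.

The event $v(t)=\vmax$ has probability zero. To meet their hypothesis, Bauso and
Nedi\'c therefore modify the process by a coin toss that selects $\vmax$ with
probability $1/2$. This is not needed for convergence. For each integer
$k\ge1$, the events $\|v(t)-\vmax\|<1/k$, $t\ge0$, are independent and have the
same positive probability, so almost surely infinitely many of them occur. By
Theorem~\ref{thm:robust}, under Assumptions~\ref{as:weights} and~\ref{as:graph}
all proposals converge to $(7,3,0)'$ with probability~1 for the unmodified
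process.

\subsection{Row-Stochastic Weights}
A player can normalize his own row of $A(t)$, whereas the column sums require
coordination. For fixed constraints, row sums are known to
suffice~\cite{LR,FM,PC}. We show that this remains true in the dynamic game. As
in~\cite{FM}, we replace the sum $V_z$ by a maximum,
\[
M_z(t)=\max_{i\in N}\|x^i(t)-z\|^2.
\]

\begin{theorem}\label{thm:row}
Theorems~\ref{thm:robust} and~\ref{thm:average} remain true if ``doubly
stochastic'' is replaced by ``row-stochastic'' in Assumption~\ref{as:weights}.
\end{theorem}

\begin{proof}
It suffices to prove Lemma~\ref{lem:main} with $M_z$ in place of $V_z$. The
proofs of the two theorems then apply with the same replacement, the limit
$n\|\tilde x-z\|^2$ becoming $\|\tilde x-z\|^2$.

Inequality~\eqref{eq:player} used only row sums, and it shows that $M_z(t)$ is
nonincreasing for $t\ge T$. This is part~(a). For part~(b), fix $t\ge T$ and put
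$u_i(s)=M_z(t)-\|x^i(s)-z\|^2\ge0$ for $s\ge t$. Subtracting both sides
of~\eqref{eq:player}, taken at time $s$, from $M_z(t)$ and keeping one term of
the resulting sum, we obtain
\begin{equation}\label{eq:link}
u_i(s+1)\ge\alpha\left(u_j(s)+\|x^i(s+1)-x^j(s)\|^2\right)
\qquad\hbox{for }(i,j)\in\mathcal{E}(s).
\end{equation}

Let $L=nQ$, let player $i^*$ attain the maximum $M_z(t+L)$, and let $j$ be any
player. Define $R(t)=\{j\}$, and let $R(s+1)$ consist of the players $i$ with
$(i,\ell)\in\mathcal{E}(s)$ for some $\ell\in R(s)$. These sets are nested,
because the diagonal weights are positive. By strong connectivity they gain a
player during every block until they equal $N$. The times $t\le s<t+L$ contain
at least $n-1$ blocks, so $i^*\in R(t+L)$. Thus there are players
$j=j_0,j_1,\ldots,j_L=i^*$ with $(j_{r+1},j_r)\in\mathcal{E}(t+r)$.
Iterating~\eqref{eq:link} along them, and using $\alpha\le1$ and the
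Cauchy--Schwarz inequality, we get
\begin{align*}
M_z(t)-M_z(t+L)=u_{i^*}(t+L)
&\ge\alpha^L\sum_{r=0}^{L-1}\|x^{j_{r+1}}(t+r+1)-x^{j_r}(t+r)\|^2\\
&\ge\frac{\alpha^L}{L}\,\|x^{i^*}(t+L)-x^j(t)\|^2.
\end{align*}
The left side tends to $0$ as $t\to\infty$, and the point $x^{i^*}(t+L)$ does
not depend on $j$. Part~(b) follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Both convergence theorems of Bauso and Nedi\'c follow from
inequality~\eqref{eq:drop}, the triangle inequality and the extraction of a
convergent subsequence. The argument runs along a single realization, and
probability enters only through the hypotheses on the sequence of games. With
the other assumptions unchanged, exact recurrence of the robust game can be
weakened to accumulation, and doubly stochastic weights to row-stochastic ones.

\begin{thebibliography}{99}

\bibitem{BC}
H.H. Bauschke and P.L. Combettes.
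\newblock {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, 2nd edition, 2017.

\bibitem{BN}
D.~Bauso and A.~Nedi\'c.
\newblock Dynamic coalitional {TU} games: Distributed bargaining among players'
neighbors.
\newblock arXiv:1101.4536, 2011. Journal version: A.~Nedi\'c and D.~Bauso,
{\em IEEE Transactions on Automatic Control}, 58(6):1363--1376, 2013.
Statement numbers refer to the preprint.

\bibitem{CT}
I.~Csisz\'ar and G.~Tusn\'ady.
\newblock Information geometry and alternating minimization procedures.
\newblock {\em Statistics and Decisions}, Supplement 1:205--237, 1984.

\bibitem{EKN}
L.~Elsner, I.~Koltracht, and M.~Neumann.
\newblock Convergence of sequential and asynchronous nonlinear paracontractions.
\newblock {\em Numerische Mathematik}, 62:305--319, 1992.

\bibitem{FM}
D.~Fullmer and A.S. Morse.
\newblock A distributed algorithm for computing a common fixed point of a finite
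family of paracontractions.
\newblock arXiv:1703.05233, 2017.

\bibitem{Hoffman}
A.J. Hoffman.
\newblock On approximate solutions of systems of linear inequalities.
\newblock {\em Journal of Research of the National Bureau of Standards},
49:263--265, 1952.

\bibitem{LR}
P.~Lin and W.~Ren.
\newblock Constrained consensus in unbalanced networks with communication delays.
\newblock {\em IEEE Transactions on Automatic Control}, 59(3):775--781, 2014.

\bibitem{NL}
A.~Nedi\'c and J.~Liu.
\newblock Lyapunov approach to consensus problems.
\newblock arXiv:1407.7585, 2014.

\bibitem{NOOT08}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.N. Tsitsiklis.
\newblock Distributed subgradient methods and quantization effects.
\newblock In {\em Proc. 47th IEEE Conference on Decision and Control},
pages 4177--4184, 2008.

\bibitem{NOOT09}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.N. Tsitsiklis.
\newblock On distributed averaging algorithms and quantization effects.
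\newblock {\em IEEE Transactions on Automatic Control}, 54(11):2506--2517, 2009.

\bibitem{NOP10}
A.~Nedi\'c, A.~Ozdaglar, and P.A. Parrilo.
\newblock Constrained consensus and optimization in multi-agent networks.
\newblock {\em IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem{PCC}
A.V. Proskurnikov, G.C. Calafiore, and M.~Cao.
\newblock Recurrent averaging inequalities in multi-agent control and social
dynamics modeling.
\newblock arXiv:1910.14465, 2019.

\bibitem{PC}
A.V. Proskurnikov and M.~Cao.
\newblock Modulus consensus in discrete-time signed networks and properties of
special recurrent inequalities.
\newblock arXiv:1703.06853, 2017.

\bibitem{RG}
A.A. Raja and S.~Grammatico.
\newblock Payoff distribution in robust coalitional games on time-varying
networks.
\newblock arXiv:2009.03783, 2020.

\bibitem{VM}
J.~von Neumann and O.~Morgenstern.
\newblock {\em Theory of Games and Economic Behavior}.
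\newblock Princeton University Press, 1944.

\end{thebibliography}

\end{document}
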